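# Learning with output noise in a nonlinear network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent learning with weak noise on the targets is studied in continuous time, for smooth networks with more weights than patterns. The noise is independent between patterns and has a common level $T$. Learning starts at a zero-error solution where the gradients of the outputs are linearly independent. For exponentially correlated noise, and for its white (Stratonovich) limit, the drift of order $T$ towards flat minima known from discrete time is absent. It is proved that the weights instead diffuse among the solutions on the time scale $T^{-2}$, as long as they stay bounded and the gradients stay independent. The diffusion is driven by commutators of the gradients, and it is non-zero in generic layered networks of, for instance, tanh units. For white noise its generator is found in closed form. For a perceptron with $N$ weights, a quadratic term of strength $g$, and $\alpha N$ Gaussian patterns with $\alpha<1$, the limit $N\to\infty$, $T\to0$ is solved in any order. Over times of order $T^{-2}$, white output noise then acts as weight noise of temperature $\frac12\alpha^2g^2T^2$ together with an explicit weight decay.

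## 1. Introduction

A network with more weights than training examples usually has a continuum of solutions, and these can respond very differently to new inputs. When learning is noisy, one would like to know how fast the weights move among the solutions and where they go.

For the linear perceptron this was worked out by Krogh [1], following [2, 3]. Output noise acts only in the subspace spanned by the patterns, and without weight decay the rest of the weight vector never relaxes. Nonlinear networks were left open in [1]. They have since been treated in discrete time, with fresh noise on the targets at every step. The weights then drift deterministically towards flat minima, in a time inversely proportional to the noise level [4–7]. In this paper the continuous-time problem, which describes noise in a physical device, is solved for weak noise. Both the time scale and the kind of motion turn out to be different.

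The network has weights $w\in\mathbb R^n$. Its outputs $V^\mu(w)$ on the $p<n$ patterns are smooth functions, and the targets are $\zeta^\mu$. Put

$$r_\mu=V^\mu-\zeta^\mu,\qquad E=\tfrac12|r|^2,\qquad X_\mu=\nabla V^\mu,\qquad K=JJ^{\mathsf T},\tag{1}$$

where $J$ is the matrix with rows $X_\mu$. With weight decay $\lambda$ and noise $f^\mu$ on the targets, the learning equation is

$$\dot w=\sum_\mu\big(f^\mu(t)-r_\mu\big)X_\mu-\lambda w.\tag{2}$$

Two kinds of centred stationary Gaussian noise will be considered.

(i) White noise, $\langle f^\mu(t)f^\nu(t')\rangle=2T\delta_{\mu\nu}\delta(t-t')$. Equation (2) is read in the Stratonovich sense, as is appropriate for a limit of short correlation times [8].

(ii) Noise with a finite correlation time, $\langle f^\mu(t)f^\nu(t')\rangle=T\Delta\,\delta_{\mu\nu}e^{-\Delta|t-t'|}$.

The discrete algorithm corresponds to the Itô reading of (2), which adds the force $-\frac12T\nabla\operatorname{tr}K$. Projected on the solutions, this is the whole drift found in [4–7]; compare [9], where a related regularizer is traced to the finite step size. The theorem of Katzenberger [10], on which [6, 7] rest, therefore gives no motion for (2), and one has to go to the next order.

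The mechanism at that order is a geometric phase, of the kind known for periodically driven dissipative systems [11]. When the errors go round a small loop, the weights are displaced in proportion to the enclosed area. The areas are of order $T$ and have random signs, so they add up to a diffusion with a constant of order $T^2$.

The generator of this diffusion is calculated in section 2. Convergence is proved in section 3 by the method of perturbed test functions [12], with estimates that are uniform in the size of the network. Layered networks are treated in section 4 and the thermodynamic limit in section 5.

## 2. The response function

Let $M$ be the manifold of *regular solutions*, where $r=0$ and $K>0$. The orthogonal projection on its tangent space is $P=I-J^{\mathsf T}K^{-1}J$. The part of $M$ where $K\ge\kappa$ and $|w|\le R$ is called $M(\kappa,R)$. It is assumed that

$$n\le\beta p,\qquad \|\nabla^jr(w)\|\le\beta\quad\text{for }1\le j\le8,\ |w|\le R+1.\tag{3}$$

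Here $\|\cdot\|$ is the norm of a multilinear map between Euclidean spaces. The Hilbert–Schmidt and trace norms are written $\|\cdot\|_2$ and $\|\cdot\|_1$. Any given network satisfies (3) for some $\beta$. The constants $c,C$ below depend on $\kappa,R,\beta$, but not on $n$ or $p$.

Vector fields are identified with derivatives along them, so $X_\mu r_\nu=K_{\mu\nu}$. Define

$$D=\sum_\mu r_\mu X_\mu,\qquad S=\sum_\mu X_\mu^2,\qquad Z_{\mu\nu}=X_\mu X_\nu-X_\nu X_\mu .\tag{4}$$

The commutator $Z_{\mu\nu}$ is the vector field $(\nabla^2V^\nu)X_\mu-(\nabla^2V^\mu)X_\nu$. For white noise the generator of (2) is

$$L=-D+TS-\lambda w\cdot\nabla .\tag{5}$$

### 2.1. Learning without noise

Let $\Phi_t$ be the flow of $-\nabla E$. Smoothness of its limit is well known [13], but uniform bounds are needed.

**Lemma 1.** *Fix $\kappa'>0$ and $R'<R+1$. On a tube $\{|w|\le R',\ K\ge\kappa',\ |r|\le c\}$ the flow converges to a smooth map $\Phi$ into $M$, and $|\Phi(w)-w|\le C|r|$. The difference $\Phi_t-\Phi$ and its first six derivatives are bounded by $Ce^{-ct}$.*

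*Proof.* With $\rho=r\circ\Phi_t$ one has $\dot\rho=-K\rho$ and $\dot\Phi_t=-J^{\mathsf T}\rho$. As long as $K\ge\kappa'/2$, this gives $|\rho|\le|r|e^{-\kappa't/2}$, and the path has length at most $C|r|$. For small $c$ the inequalities $K\ge\kappa'/2$ and $|w|\le R+1$ therefore persist.

Differentiate both equations $j$ times with respect to the initial point, and put $x=\|\nabla^j\rho\|$, $y=\|\nabla^j\Phi_t\|$. Every term that does not contain $\nabla^j\rho$ contains a lower derivative of $\rho$, which decays exponentially by induction. Hence

$$\dot x\le-\tfrac12\kappa'x+Ce^{-ct}(1+y),\qquad \dot y\le Cx+Ce^{-ct}(1+y).$$

Gronwall's inequality applied to $y+C'x$, with $C'$ large, shows that $y$ is bounded. Then $x$ and $\nabla^j\dot\Phi_t$ decay exponentially. ∎

If $h$ vanishes on $M$, the equation $Du=h$ is solved on a slightly smaller tube by

$$D^{-1}h=\int_0^\infty h\circ\Phi_t\,dt.\tag{6}$$

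This function also vanishes on $M$. Since $h\circ\Phi=0$, lemma 1 bounds $j\le 6$ derivatives of it in terms of $j+1$ derivatives of $h$.

### 2.2. The first two orders in $T$

For a smooth function $\phi$ put $\psi=\phi\circ\Phi$. This is the value that $\phi$ would reach if the noise were switched off, so $D\psi=0$. The response function of the errors is the $p\times p$ matrix $G_t$ given by $\dot G_t=-K(\Phi_t)G_t$ and $G_0=I$. It decays exponentially together with its derivatives. Write $Z\psi$ for the matrix with elements $Z_{\mu\nu}\psi$, and define

$$\Lambda=\int_0^\infty G_t^{\mathsf T}\,\big[(Z\psi)\circ\Phi_t\big]\,G_t\,dt .\tag{7}$$

This matrix is smooth and antisymmetric. Differentiating along the flow gives

$$D\Lambda+K\Lambda+\Lambda K=Z\psi.\tag{8}$$

Applying $X_\mu$ to $D\psi=0$ shows that the vector $X\psi=(X_\mu\psi)$ obeys $(D+K)X\psi=-(Z\psi)r$. By (8) and $Dr=Kr$, the vector $u=X\psi+\Lambda r$ then obeys $\dot u=Ku$ along the flow. It is bounded, so it is zero. Thus

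$$X_\mu\psi=-\sum_\nu\Lambda_{\mu\nu}r_\nu,\qquad S\psi=-\sum_{\mu\nu}(X_\mu\Lambda_{\mu\nu})\,r_\nu .\tag{9}$$

In the second equation the term $\sum\Lambda_{\mu\nu}K_{\mu\nu}$ dropped out because $K$ is symmetric. Both quantities in (9) vanish on $M$, which is why nothing happens at order $T$.

The second order is described by the operator

$$\mathcal G\phi=SD^{-1}S\psi\,\big|_M .\tag{10}$$

To evaluate it, note that $\sum r_\nu u_\nu\equiv0$ implies $\sum X_\nu u_\nu=0$ on $M$. Indeed, take the $r_\nu$ as part of a coordinate system and differentiate once and twice. On $M$ one finds that $u=0$ and that $\partial u_\nu/\partial r_\mu$ is antisymmetric, so its contraction with $K$ is zero. By (9) this applies to $u_\nu=X_\nu D^{-1}S\psi+\sum_\mu X_\mu\Lambda_{\mu\nu}$. Using the antisymmetry of $\Lambda$ one obtains

$$\mathcal G\phi=\tfrac12\sum_{\mu\nu}Z_{\mu\nu}\Lambda_{\mu\nu}\,\Big|_M .\tag{11}$$

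### 2.3. Diffusion tensor and force

Fix a point of $M$. Constant rotations of the pattern indices leave $D$ and $S$ unchanged. One may therefore choose axes such that $X_a=\sqrt{\kappa_a}\,e_a$ at this point, where $\kappa_a$ are the eigenvalues of $K$. Indices $a,b,c$ run up to $p$, indices $i,j$ run up to $n$, and $k>p$ labels tangent directions. Put $\kappa_i=0$ for $i>p$.

Equation (8) and its first derivative give

$$\Lambda_{ab}=\frac{Z_{ab}\psi}{\kappa_a+\kappa_b},\qquad(\kappa_a+\kappa_b+\kappa_i)\,\partial_i\Lambda_{ab}=\partial_i(Z_{ab}\psi)-\big[(\partial_iK)\Lambda+\Lambda\,\partial_iK\big]_{ab}.$$

Differentiating $D\psi=0$ once and twice gives

$$\nabla\psi=P\nabla\phi,\qquad(\kappa_i+\kappa_j)\,\partial_{ij}\psi=-\sum_k\partial_{ijk}E\;\partial_k\phi .\tag{12}$$

Since $\nabla\psi$ is tangent to $M$, the tangent block of $\nabla^2\psi$ is the intrinsic Hessian $\nabla_M^2\phi$. Insert all this in (11), and put $Y^i_{ab}=Z^i_{ab}/(\kappa_a+\kappa_b+\kappa_i)$. The result is

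$$\mathcal G\phi=\operatorname{tr}(\Gamma\,\nabla_M^2\phi)+F\cdot\nabla\phi,\qquad \Gamma=\sum_{a<b}\frac{(PZ_{ab})(PZ_{ab})^{\mathsf T}}{\kappa_a+\kappa_b},\tag{13}$$

with the tangent force

$$F_k=\frac12\sum_{abi}Y^i_{ab}\,\partial_iZ^k_{ab}-\sum_{abci}\frac{Y^i_{ab}\,(\partial_iK_{ac})\,Z^k_{cb}}{\kappa_b+\kappa_c}-\frac12\sum_{ab}\ \sum_{\kappa_i+\kappa_j>0}\frac{Y^i_{ab}Z^j_{ab}\,\partial_{ijk}E}{\kappa_i+\kappa_j}.\tag{14}$$

Another form of $\Gamma$ will be needed. If $h$ vanishes on $M$, then (9) gives $SD^{-1}(\psi h)=\psi\,SD^{-1}h$ on $M$. The chain rule for $S(\phi\circ\Phi)$ therefore turns (10) into

$$\mathcal G\phi=(SD^{-1}S\Phi)\cdot\nabla\phi+\operatorname{tr}(\Gamma\,\nabla^2\phi),\qquad\Gamma=SD^{-1}\sum_\mu(X_\mu\Phi)(X_\mu\Phi)^{\mathsf T}.\tag{15}$$

Comparing second-order terms shows that this $\Gamma$ is the one in (13).

## 3. Learning with noise

### 3.1. White noise

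**Theorem 1.** *Given $\kappa,R,\beta,s_0,\delta>0$, there is an $\varepsilon_0>0$ with the following property. Suppose that the network satisfies (3), that $0<pT\le\varepsilon_0$ and $0\le\lambda\le\beta(pT)^2$, and that $w(0)\in M(\kappa,R)$. Let $m(t)$ be the diffusion on $M$ with $m(0)=w(0)$ and generator*

$$T^2\mathcal G-\lambda\,Pm\cdot\nabla .\tag{16}$$

*Then the solution of (2) with white noise can be coupled to $m$ so that, with probability at least $1-\delta$, one has $|w(t)-m(t)|\le\delta$ until $t=s_0/(pT)^2$ or until $m$ leaves $M(\kappa,R)$, whichever comes first.*

*Proof.* Put $\varepsilon=pT$ and $\hat S=S/p$. Being an average of the $X_\mu^2$, the operator $\hat S$ costs two derivatives and a factor $C$, also on vector-valued functions. So $\chi=D^{-1}\hat S\Phi$ has three bounded derivatives.

In the slow time $s=\varepsilon^2t$, equation (15) shows that $m$ solves the Itô equation

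$$dm=v(m)\,ds+Q(m)\,dB,\qquad v=\hat S\chi-\lambda\varepsilon^{-2}Pm,\qquad QQ^{\mathsf T}=2\Gamma/p^2 .\tag{17}$$

Here $Q$ can be taken to act on $p\times p$ matrices by

$$Qu=p^{-1}\sum_{\mu\nu}PZ_{\mu\nu}\,\big[(K\otimes I+I\otimes K)^{-1/2}u\big]_{\mu\nu}.$$

For a unit vector $e$ the matrix $(e\cdot Z_{\mu\nu})$ has norm at most $C$, and hence Hilbert–Schmidt norm at most $C\sqrt p$. The same holds for its derivative. Thus $v$ and $\sqrt n\,Q$ are bounded and Lipschitz on $M(\kappa/4,R+\frac34)$.

Stop $w$ when $s=s_0$, when $|w|=R+\frac12$, when the least eigenvalue of $K$ reaches $\kappa/2$, or when $|r|=\varepsilon^{1/4}$. All the following estimates are made up to this time.

*The errors.* One has $L|r|^2\le-\kappa|r|^2+C\varepsilon$ and $T\sum_\mu(X_\mu|r|^2)^2\le C\varepsilon|r|^2$. Hence $L|r|^{12}\le C\varepsilon^6$. By Markov's inequality, $|r|$ reaches $\varepsilon^{1/4}$ with probability at most $C\varepsilon^{6-2-3}=C\varepsilon$.

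*The drift.* Let $x=\Phi(w)$. Since $D\Phi=0$ and $D\chi=\hat S\Phi$,

$$L(\Phi+\varepsilon\chi)=\varepsilon^2\big(v(x)+O(\varepsilon^{1/4})\big).$$

The martingale part of $\varepsilon\chi(w)$ has mean square at most $C\varepsilon^2\cdot pT\cdot\varepsilon^{-2}=C\varepsilon$. Let $\mathcal M$ be the martingale part of $x$. With probability $1-O(\varepsilon^{1/2})$,

$$\Big|x_s-m(0)-\int_0^sv(x)\,ds'-\mathcal M_s\Big|\le C\varepsilon^{1/4}\quad\text{for all }s.\tag{18}$$

*The fluctuations.* For a unit vector $e$ put $q=|J\nabla(e\cdot\Phi)|^2$ and $u=D^{-1}q$. The quadratic variation of $e\cdot\mathcal M$ is $2T\int q\,dt$. By (15), $\hat Su(w)=e\cdot\Gamma(x)e/p+O(\varepsilon^{1/4})$. Itô's formula for $\varepsilon u(w)$ gives

$$\varepsilon\int q\,dt=\int\hat Su\,ds+O(\varepsilon)+\mathcal N,$$

where the martingale $\mathcal N$ has quadratic variation $2T\varepsilon^2\int|J\nabla u|^2dt\le C\varepsilon/p$. So $\sup|\mathcal N|$ exceeds $\varepsilon^{1/4}$ with probability at most $2\exp(-cp\,\varepsilon^{-1/2})$.

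The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net of the sphere, and there is such a net with at most $9^n$ points. Since $n\le\beta p$, the quadratic variation matrix satisfies

$$\Big\|\langle\mathcal M\rangle_s-\int_0^sQQ^{\mathsf T}(x)\,ds'\Big\|\le\frac{C\varepsilon^{1/4}}n\quad\text{for all }s,\tag{19}$$

with a probability that tends to one uniformly as $\varepsilon\to0$.

Stop also when (18) or (19) is about to fail. It is shown in appendix A that these two bounds allow $x$ to be coupled to the solution of (17), with a distance that tends to zero in probability uniformly in $n$. Moreover $|w-x|\le C\varepsilon^{1/4}$. Finally $K$ is Lipschitz. So if $w$ was stopped by the condition on $|w|$ or on $K$, then $m$ has already left $M(\kappa,R)$. ∎

### 3.2. Noise with a finite correlation time

The effect does not depend on a convention for white noise.

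**Theorem 2.** *Fix a smooth network and $\Delta>0$, and let the noise be of kind (ii). Then the conclusion of theorem 1 holds for small $T$, with $\mathcal G$ replaced by a diffusion operator on $M$ that is independent of $T$. Its diffusion tensor is*

$$\Gamma_\Delta=\sum_{a<b}\frac{(PZ_{ab})(PZ_{ab})^{\mathsf T}}{\kappa_a+\kappa_b}\;\frac{\Delta^3\big(\Delta+\frac12(\kappa_a+\kappa_b)\big)}{(\Delta+\kappa_a)^2(\Delta+\kappa_b)^2}.\tag{20}$$

*Proof.* The pair $(w,f)$ has a generator of the form (5), with

$$D=\sum_\mu(r_\mu-f^\mu)X_\mu+\Delta f\cdot\nabla_f,\qquad S=\Delta^2\sum_\mu\partial_{f^\mu}^2.$$

The flow of $-D$ gives $\dot r=K(f-r)$ and $\dot f=-\Delta f$, which contracts $|r|^2+C|f|^2$ for large $C$. Lemma 1 and the estimate of the errors therefore hold with this expression in place of $|r|^2$.

Let $\psi_\Delta(w,f)$ be the limit of $\phi$ under the new flow. Along that flow $\dot\psi=-f\cdot\Lambda r$ by (9). Integrating to second order around a point of $M$ gives

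$$\psi_\Delta=\psi-\sum_{ab}\Lambda_{ab}\,\frac{f^a\,(r_b+\kappa_bf^b/2\Delta)}{\Delta+\kappa_b}+\cdots.$$

Because $\Lambda_{aa}=0$, both $\nabla_f\psi_\Delta$ and $S\psi_\Delta$ vanish on $M\times\{0\}$. These facts are all that (15), (18) and (19) require of (9).

The form of $\Gamma$ in (15) says that $\nabla\phi\cdot\Gamma_\Delta\nabla\phi$ is the mean of $\sum_a(\Delta\partial_{f^a}\psi_\Delta)^2$, taken to leading order, in the stationary state of the linearized equations at $T=1$. In that state different indices are independent, with

$$\langle(f^b)^2\rangle=\Delta,\qquad\langle r_b^2\rangle=\langle r_bf^b\rangle=\frac{\kappa_b\Delta}{\kappa_b+\Delta}.$$

To leading order,

$$\Delta\,\partial_{f^a}\psi_\Delta=-\sum_b\frac{\Delta\,\Lambda_{ab}}{\Delta+\kappa_b}\Big(r_b+\frac{\kappa_b-\kappa_a}{2(\Delta+\kappa_a)}f^b\Big).$$

Squaring and averaging gives (20). The extra factor in (20) is smooth and positive, so a Lipschitz $Q$ exists as before, and the rest of the proof is unchanged. ∎

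## 4. Relaxation times

Take $\lambda=0$. By theorems 1 and 2 the weights do not move appreciably in a time much shorter than $T^{-2}$. They do move on that time scale wherever $\Gamma\neq0$, that is, wherever some $Z_{\mu\nu}$ lies outside the span of the $X_\mu$. In the linear perceptron all commutators vanish, which gives the non-relaxing component found in [1]. Such commutators have been used to study the conservation laws and invariant manifolds of learning [14, 15].

Consider a fully connected layered network with thresholds and one linear output unit. It has $N\ge2$ inputs, $n_1\ge2$ units in the first hidden layer, and any further hidden layers. The activation function $\sigma$ is real analytic, and it is assumed that

$$c\,\sigma+\pi_1\sigma'=\pi_2\ \text{ with a constant }c\text{ and polynomials }\pi_1,\pi_2\quad\text{implies}\quad c=\pi_1=0.\tag{21}$$

This holds for tanh, the logistic function and the error function, because $\pi_2$ would have to be a constant equal to both $c\sigma(+\infty)$ and $c\sigma(-\infty)$. Let $d=n-n_1(N-1)$ be the number of weights in the same network with only one input.

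**Theorem 3.** *Let $2\le p<n$. For almost all patterns and targets, $\Gamma\ne0$ at almost every point of $M$. If also $p\ge N-1+d$, then $\Gamma$ is positive definite on the tangent space at almost every point. The same holds for $\Gamma_\Delta$.*

*Proof.* Each claim follows from the non-vanishing of a minor formed from the $X_\mu$ and $Z_{\mu\nu}$. Such a minor is analytic in the patterns and weights, so one example makes it non-zero almost everywhere. Fubini's theorem and the coarea formula transfer this to almost every level set of the outputs.

Write the output as $\mathcal V(z,\theta)$, where $z\in\mathbb R^{n_1}$ is the input to the first hidden layer and $\theta$ denotes the later weights. One can choose $\theta$ so that $\mathcal V=\gamma(\epsilon\sum_j\sigma(z_j))$ for a function $\gamma$ with $\gamma'(0)\neq0$. Then

$$\nabla_z^2\mathcal V=\epsilon\gamma'(0)\operatorname{diag}\sigma''(z_j)+O(\epsilon^2).$$

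Hence there is a $z^*$ at which $\nabla_z^2\mathcal V$ is invertible for almost all $\theta$.

Consider the second claim. Let $\mathcal W$ be the $d$-dimensional space of the weights that do not come from inputs $2,\dots,N$. A pattern on the first coordinate axis always has its gradient in $\mathcal W$. By appendix C, for almost all values of these $d$ weights there are $d$ such patterns whose gradients span $\mathcal W$.

Add the unit vectors on the axes $l=2,\dots,N$ as patterns, with gradients $X_l$, and choose the remaining weights so that they all give $z=z^*$. For any $u\in\mathbb R^{n_1}$ there is a constant combination $X$ of the first $d$ gradient fields which, at this point, shifts the first-layer thresholds by $u$ and changes nothing else. Modulo $\mathcal W$, the commutator of $X$ and $X_l$ changes only the weights from input $l$, by $\nabla_z^2\mathcal V(z^*,\theta)u$. The gradients and their commutators therefore span $\mathbb R^n$, which proves the second claim.

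Since $N-1+d<n$, the commutator of two generic gradients cannot then lie in their span. Thus $X_1,X_2,Z_{12}$ are generically independent. By appendix C, applied to each axis, the gradients for all possible inputs span $\mathbb R^n$ at almost every $w$. For $p<n$ one can therefore add patterns so that $X_1,\dots,X_p,Z_{12}$ are independent. This proves the first claim. ∎

For fixed hidden layers, $p=\alpha N$ and $1<\alpha<n_1$, the second condition holds for large $N$. Output noise then sets all of the $(n_1-\alpha)N+O(1)$ directions along the solutions in motion.

## 5. The thermodynamic limit

The force (14) can be summed exactly when a random quadratic term is added to the perceptron of [1]:

$$V^\mu=N^{-1/2}\,\xi^\mu\cdot w+\frac g{2N}\,w\cdot\Xi^\mu w,\qquad w\in\mathbb R^N,\qquad p=\lfloor\alpha N\rfloor.\tag{22}$$

The matrices $\Xi^\mu$ are symmetric. The $\xi^\mu_i$ and the $\Xi^\mu_{ij}$ with $i\le j$ are independent centred Gaussians, with variances $1$ and $1+\delta_{ij}$. Models of this kind were studied in [16, 17]. Define a diffusion on $M$ by

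$$dm=-\Big(\lambda+T_{\rm eff}\,\frac{(1+\alpha/3)\,g^2}{1+g^2|m|^2/N}\Big)Pm\,dt+\sqrt{2T_{\rm eff}}\;P\circ dB,\qquad T_{\rm eff}=\tfrac12\alpha^2g^2T^2.\tag{23}$$

Here $B$ is a standard Brownian motion in $\mathbb R^N$, so the last term is Brownian motion on $M$.

**Theorem 4.** *Fix $0<\alpha<1$ and $g,\kappa,R,\ell,s_0,\delta>0$. There are $T_0>0$ and $N_0$ such that, for $N\ge N_0$, the following holds with probability at least $1-\delta$ over the patterns. Take any $0<T\le T_0$ and $0\le\lambda\le\ell T^2$, any targets, and any solution $w(0)$ with $|w(0)|^2\le R^2N$ and $K\ge\kappa$. Then (2) with white noise can be coupled to (23), started at $w(0)$, so that with probability at least $1-\delta$*

$$N^{-1}|w(t)-m(t)|^2\le\delta\qquad\text{for all }t\le s_0/T^2.\tag{24}$$

Since $T_0$ does not depend on $N$, the two limits can be taken in any order. Regularity is assumed only at the start. For $\kappa<(1-\sqrt\alpha)^2$ it holds with high probability at a teacher chosen independently of the patterns, for example.

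### 5.1. The effective temperature

Divide $w$ and $r$ by $\sqrt N$. This leaves $J$ unchanged and replaces $T$ by $T/N$, so $\varepsilon\simeq\alpha T$. The Hessian of $r_\mu$ becomes $H_\mu=g\Xi^\mu/\sqrt N$, and the higher derivatives vanish. With high probability (3) holds with $\beta$ independent of $N$ (appendix B). Theorem 1 then gives a diffusion with tensor $T^2\Gamma/N^2$ and force $T^2F/N^2$.

In the axes of section 2.3, for $k>p$,

$$Z^i_{ab}=\sqrt{\kappa_a}H_{b,ai}-\sqrt{\kappa_b}H_{a,bi},\qquad\partial_iZ^k_{ab}=(H_bH_a-H_aH_b)_{ki},\qquad\partial_{cck}E=2\sqrt{\kappa_c}H_{c,ck}.$$

Introduce the three matrices

$$\Theta^0_{ij}=\frac1N\sum_{ab}Y^i_{ab}Z^j_{ab},\qquad\Theta^1_{bj}=\frac1N\sum_{ai}Y^i_{ab}H_{a,ji},\qquad\Theta^2_{bc}=\frac1N\sum_{ai}Y^i_{ab}\,\partial_iK_{ac}.$$

Then $\Gamma=\frac12NP\Theta^0P$, and (14) becomes

$$\frac{F_k}N=\sum_{bj}\Theta^1_{bj}H_{b,jk}-\sum_{bc}\frac{\Theta^2_{bc}Z^k_{cb}}{\kappa_b+\kappa_c}-\frac12\sum_{\kappa_i+\kappa_j>0}\frac{\Theta^0_{ij}\,\partial_{ijk}E}{\kappa_i+\kappa_j}.\tag{25}$$

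Let $\bar\Theta$ denote the average of $\Theta$ over an independent copy of $H$, with $J$ held fixed. These averages are diagonal, by symmetry under reflection of each axis. Up to $O(1/N)$,

$$\bar\Theta^0_{ii}=\frac{g^2}{N^2}\sum_{ab}\frac{\kappa_a+\kappa_b}{\kappa_a+\kappa_b+\kappa_i},\qquad\bar\Theta^1_{cc}=-\frac{g^2}{N^2}\sum_{ai}\frac{\sqrt{\kappa_c}}{\kappa_a+\kappa_c+\kappa_i}.\tag{26}$$

Two estimates at a point $m$ are proved in appendix B. The first is $\|\Theta-\bar\Theta\|_2\le C$. The second holds for a $p\times N$ matrix $W$ of bounded norm that is determined by $J$:

$$\frac1N\sum_{\mu j}W_{\mu j}H_{\mu,ji}=\frac{g^2m_i}{1+g^2|m|^2}\,\frac{\operatorname{tr}WJ^{\mathsf T}}N+O(N^{-1/4}).\tag{27}$$

Errors in vectors are measured in Euclidean norm.

For tangent $i$, (26) gives $\bar\Theta^0_{ii}=\alpha^2g^2+O(1/N)$. Therefore

$$\Big\|\frac\Gamma{N^2}-\frac{\alpha^2g^2}{2N}P\Big\|_1=O(N^{-1/2}).\tag{28}$$

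Each slice of a bounded trilinear form has Hilbert–Schmidt norm $O(\sqrt N)$. Replacing $\Theta$ by $\bar\Theta$ in (25) thus changes $F/N^2$ by $O(N^{-1/2})$. The middle term then disappears, since $Z_{bb}=0$. What remains of $F_k/N^2$ is the left side of (27) for a diagonal $W$, with $W_{cc}=\bar\Theta^1_{cc}-\bar\Theta^0_{cc}/(2\sqrt{\kappa_c})$. When the sums are symmetrized, all the eigenvalues cancel:

$$\frac{\operatorname{tr}WJ^{\mathsf T}}N=-\frac{g^2}{N^3}\Big[\frac{p^2(N-p)}2+\frac{p^3}3+\frac{p^3}3\Big]=-\frac{\alpha^2g^2}2\Big(1+\frac\alpha3\Big),$$

again up to $O(1/N)$. Hence

$$\frac F{N^2}=-\frac{\alpha^2g^2}2\,\frac{(1+\alpha/3)\,g^2}{1+g^2|m|^2}\,Pm+O(N^{-1/4}).\tag{29}$$

Equations (28) and (29) give the coefficients of (23). By appendix B they hold uniformly on any set $\{|m|\le R',\ K\ge\kappa'\}$, with probability tending to one. Three more facts hold uniformly on that set.

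(a) The mean curvature vector, $-J^{\mathsf T}K^{-1}(\operatorname{tr}PH_\mu)_\mu$, has length $O(N^{3/4})$.

(b) For every unit vector $y$ one has $\|P\sum_\mu y_\mu H_\mu P\|_2^2\ge c_0N$.

(c) At most $n_0$ eigenvalues of $K$ lie below $\kappa_0$.

The positive constants $c_0,n_0,\kappa_0$, and $C_0$ below, are independent of $N$ and $\kappa'$.

### 5.2. The solutions stay regular

It remains to show that (23) stays in such a set. In the time $s=T_{\rm eff}t$ its generator is $L'=N^{-1}\operatorname{tr}(P\nabla^2)+v'\cdot\nabla$. For large $N$, (a) gives $|v'|\le C_0$ and $L'|m|^2\le2$. So $R'$ can be chosen, independently of $\kappa'$, such that $|m|$ is unlikely to reach $R'$ while $K\ge\kappa'$.

Take a small $\kappa_*\le\min(\kappa,\kappa_0/2)$ and put

$$\kappa'=\kappa_*/2,\qquad\Psi=\operatorname{tr}h(K),\qquad h(x)=(\kappa_*-x)_+^4.$$

Second-order perturbation theory gives

$$\partial_k^2\Psi=2\sum_{ai}h'(\kappa_a)H_{a,ik}^2+\sum_{ab}\frac{h'(\kappa_a)-h'(\kappa_b)}{\kappa_a-\kappa_b}\big(\sqrt{\kappa_b}H_{a,bk}+\sqrt{\kappa_a}H_{b,ak}\big)^2,$$

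where the quotient means $h''$ for equal eigenvalues. By (c), pairs with both eigenvalues below $\kappa_0$ contribute $O(1/N)$ to $L'\Psi$. The only other non-zero pairs have $\kappa_a<\kappa_*$ and $\kappa_b\ge\kappa_0$, or the reverse. For these,

$$\frac{(\sqrt{\kappa_b}H_{a,bk}+\sqrt{\kappa_a}H_{b,ak})^2}{\kappa_b-\kappa_a}\le H_{a,bk}^2+C_0\sqrt{\kappa_*}\,\big(H_{a,bk}^2+H_{b,ak}^2\big).$$

The last bracket sums over $b,k$ to at most $C_0N$. Also $|v'\cdot\nabla K_{aa}|\le C_0\sqrt{\kappa_*}$ for such $a$. Collecting terms,

$$L'\Psi\le\sum_a|h'(\kappa_a)|\Big(-\frac2N\|PH_aP\|_2^2+C_0\sqrt{\kappa_*}\Big)+\frac CN .\tag{30}$$

By (b) the sum is non-positive if $\kappa_*$ is small enough. Initially $\Psi=0$, so the probability that an eigenvalue reaches $\kappa'$ in the given time is $O(1/N)$. Thus (23) stays in $M(\kappa',R')$ with probability as close to one as desired.

Now write the diffusion of theorem 1 with the symmetric square root of its diffusion tensor, and drive (23) by the same Brownian motion. Use the time $T^2t$ and work on $M(\kappa'/2,R'+1)$. By (28) the two noise coefficients differ by $o(1)$ in Hilbert–Schmidt norm. By (28) and (29) the two Itô drifts differ by $o(1)$, since the second fundamental form of $M$ is bounded there. The coefficients of (23) are Lipschitz uniformly in $N$.

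Gronwall's inequality therefore shows that the two diffusions stay within $o(1)$ of each other in probability. In particular, with high probability neither leaves this larger set. Theorem 1 now gives (24), and theorem 4 is proved. ∎

### 5.3. Comparison with weight noise

Weak weight noise of temperature $T_w$ gives the generator $T_w\operatorname{tr}\nabla^2\psi$ on $M$ [6, 10]. By (12) this is Brownian motion with the force $-\frac12T_wP\nabla\log\det K$. Putting $W=K^{-1}J$ in (27) gives the coefficients of (23), with $\alpha$ in place of $1+\alpha/3$. In the original units, output noise thus acts as weight noise of temperature $T_{\rm eff}$ together with a weight decay

$$\lambda_{\rm eff}=T_{\rm eff}\,\frac{(1-2\alpha/3)\,g^2}{1+g^2|w|^2/N}.\tag{31}$$

For comparison, $W=J$ in (27) shows that the extra force of the Itô reading is a plain weight decay $\alpha g^2T$.

The diffusion (23) obeys detailed balance with respect to the density

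$$e^{-\lambda|m|^2/2T_{\rm eff}}\,\big(1+g^2|m|^2/N\big)^{-(N+p/3)/2}\tag{32}$$

on $M$. For $\lambda=0$ this is the restriction to the solutions of a Student density with $p/3$ degrees of freedom. The mean squared displacement per weight in (23) initially grows at the rate $(1-\alpha)\alpha^2g^2T^2$, which is largest at $\alpha=2/3$.

## 6. Conclusion

In a nonlinear network, as in a linear one, output noise acts at each instant only in the span of the pattern gradients. But that subspace turns as the weights move, and generically the components that are frozen in the linear perceptron diffuse on the time scale $T^{-2}$. The faster drift towards flat minima belongs to the discrete algorithm, and is absent for both kinds of noise considered here. A weight decay of order $T^2$ is enough to compete with the diffusion.

For the model (22), the distinction between output noise and weight noise along the solutions disappears in the thermodynamic limit, apart from a change of temperature and the decay (31).

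The theorems cover any finite multiple of $T^{-2}$. Convergence to a stationary state on longer times has not been proved. The cancellation in (9) uses equal noise levels on all patterns, and the proofs require a smooth activation function.

## Appendix A. Coupling to a diffusion

Suppose that (18) and (19) hold up to a stopping time $\tau\le s_0$, with right-hand sides $\eta$ and $\eta/n$. Extend $v$ and $Q$ to bounded Lipschitz functions on $\mathbb R^n$, using Kirszbraun's theorem with the Hilbert–Schmidt norm for $Q$. This does not change $m$ before it leaves $M(\kappa,R)$. A coupling will be constructed such that $\sup_{s\le\tau}|x_s-m_s|\to0$ in probability as $\eta\to0$, uniformly in $n$. The use of martingales for Gaussian approximation in high dimension is in the spirit of [18].

Divide time into blocks of length $h=\sqrt\eta$. Within a block the trace of $\langle\mathcal M\rangle$ grows by at most $Ch$. By the Burkholder–Davis–Gundy inequality, the largest increment of $\mathcal M$ in the block has fourth moment at most $Ch^2$. So $x$ moves by $h^{1/5}$ within some block with probability at most $Ch^{1/5}$, and the same bound will hold for $m$. Decrease $\tau$ to the first time this happens to $x$. After $\tau$, freeze $x$ and continue $\mathcal M$ by $Q(x_\tau)$ times an independent Brownian motion.

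Let $\mathcal M_k$ and $A_k$ be the increments of $\mathcal M$ and $\langle\mathcal M\rangle$ in block $k$, and put $Q_k=Q(x_{kh})$. With $\vartheta=Ch^{1/5}$,

$$\|A_k-hQ_kQ_k^{\mathsf T}\|\le\vartheta h/n .$$

Put $\Sigma_k=hQ_kQ_k^{\mathsf T}+(\vartheta h/n)I$, so that $0\le\Sigma_k-A_k\le(2\vartheta h/n)I$. With a new standard Gaussian vector $z_k$, define

$$y_k=\mathcal M_k+(\Sigma_k-A_k)^{1/2}z_k .$$

Conditionally on the past, $\exp(iu\cdot\mathcal M_k+\frac12u\cdot A_ku)$ has mean one. Hence $y_k$ is conditionally a centred Gaussian with covariance $\Sigma_k$. On a larger probability space it can be written as

$$y_k=Q_kB_k+(\vartheta h/n)^{1/2}z_k',$$

where $B_k/\sqrt h$ and $z'_k$ are standard Gaussians independent of the past. The vectors $\mathcal M_k-Q_kB_k$ are then martingale differences with mean square at most $C\vartheta h$.

Join the increments $B_k$ by independent Brownian bridges, and let the resulting Brownian motion drive $m$. At the block boundaries before $\tau$, both $x$ and $m$ satisfy the Euler recursion for (17). By Doob's inequality the accumulated errors have mean square at most $C\vartheta$, uniformly in time. Doob's and Gronwall's inequalities then bound the mean square of the largest distance at these times by $C\vartheta$. Together with the bounds within the blocks, this proves the claim.

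## Appendix B. Averages over the patterns

Two standard facts are used [19].

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its median by $x$ with probability at most $e^{-x^2/2L^2}$.
- The singular values of a $k\times l$ standard Gaussian matrix, $k\le l$, lie within $\sqrt k+x$ of $\sqrt l$ with probability at least $1-2e^{-x^2/2}$.

With probability tending to one, $\xi/\sqrt N$ and the trilinear form $H$ have bounded norms. For $H$ this follows from a union bound over nets of the three unit spheres. This gives (3). In addition, regard $H$ as a matrix with one index against the other two. All such matrices have norm at most $C\sqrt N$, except with probability $e^{-cN^2}$. Call tensors with this property *moderate*.

Fix a point $m$ with $|m|\le R'+1$, and consider values of $J=J(m)$ with $\|J\|\le C$ and $K\ge\kappa'/2$.

*The matrices $\Theta$.* The tensors $Z$ and $\partial K$ are obtained from $H$ by multiplying one index by $J$ and permuting indices. Also

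$$Y=\int_0^\infty\big(e^{-tK}\otimes e^{-tK}\otimes e^{-tJ^{\mathsf T}J}\big)Z\,dt.$$

At fixed $J$, each $\Theta$ is therefore a quadratic function of $H$. On moderate tensors it has Lipschitz constant $CN^{-1/2}$ in the Hilbert–Schmidt norms.

In a basis whose first vector is parallel to $m$, the matrix $J$ involves only $\xi$ and the first rows of the $H_\mu$. Resample these rows and the corresponding columns. This gives a copy $\tilde H$ independent of $J$, with $\|H-\tilde H\|_2\le C\sqrt N$ except with probability $e^{-cN^2}$. The replacement changes $\Theta$ by at most $C$ in Hilbert–Schmidt norm.

In the axes of section 2.3, an element of $\Theta(\tilde H)$ is $N^{-1}$ times a sum of $O(N^2)$ products. Each product has variance $O(N^{-2})$ and is independent of all but a bounded number of the others. Hence $\|\Theta(\tilde H)-\bar\Theta\|_2^2$ has bounded mean. Apply concentration to a Lipschitz extension of $\|\Theta-\bar\Theta\|_2$ from the moderate tensors. This gives $\|\Theta-\bar\Theta\|_2\le C$ except with probability $e^{-cN^2}$.

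*Equation (27) and fact (a).* Each row of $J$ has covariance $\Omega/N$, where $\Omega=(1+g^2|m|^2)I+g^2mm^{\mathsf T}$. By Gaussian conditioning, the mean of $H_{\mu,ij}$ given $J$ is

$$g^2\big[m_i(J\Omega^{-1})_{\mu j}+m_j(J\Omega^{-1})_{\mu i}\big].$$

This gives the main term in (27), and zero for the vector $N^{-1}(\operatorname{tr}PH_\mu)_\mu$, both up to $O(1/N)$. The conditional covariances of these two vectors are at most $CN^{-2}I$. Their fluctuations are thus $O(N^{-1/4})$, except with probability $\exp(-cN^{3/2})$.

*Fact (b).* Fix $y$ and restrict $\sum y_\mu H_\mu$ to the tangent vectors orthogonal to $m$. Given $J$, this is a symmetric Gaussian matrix of size at least $N-p-1$, with off-diagonal variance $g^2/N$. Its squared Hilbert–Schmidt norm exceeds $\frac12g^2(1-\alpha)^2N$, except with probability $e^{-cN^2}$.

*Uniformity.* The quantities in (28), (29), (a) and (b) do not involve the targets. Where $K\ge\kappa'/2$ they have Lipschitz constants in $(m,y)$ that are polynomial in $N$. To see this, write the denominators as integrals of exponentials, as was done for $Y$. A net of polynomially small mesh has $e^{O(N\log N)}$ points, so a union bound proves all these statements uniformly. The same applies to (27) for the two choices of $W$ in section 5.3.

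*Fact (c).* Since $\Omega\ge I$, the singular values of $J(m)$ dominate those of $J\Omega^{-1/2}$, which has independent elements of variance $1/N$. Call the latter $\nu_a$, and put $\nu_*=\frac12(1-\sqrt\alpha)$. The function $[\sum_a(\nu_*-\nu_a)_+^2]^{1/2}$ is 1-Lipschitz in the Hilbert–Schmidt norm, and it has median zero for large $N$. So at most $4x^2/\nu_*^2$ singular values lie below $\nu_*/2$, except with probability $e^{-Nx^2/2}$.

Choose a net of constant mesh such that every $J(m)$ is within $\nu_*/4$ of its value at a net point. Such a net has $e^{O(N)}$ points. A large constant $x$ then gives (c) with $\kappa_0=\nu_*^2/16$.

## Appendix C. Networks with one input

It is shown here that, under (21), the derivatives of the output with respect to the weights are linearly independent functions of the input, for almost all weights. For one hidden layer of sigmoid units, compare [20]. The Gram determinant of these functions on $[0,1]$ is analytic in the weights, so one example suffices.

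Let $\mathcal E$ and $\mathcal F$ be finite-dimensional spaces of analytic functions, and let $y$ be analytic and non-constant. Then there is an affine function $u$ of $y$ such that

$$c\,\sigma(u)+e\,\sigma'(u)\in\mathcal F\ \text{ with }e\in\mathcal E\quad\text{implies}\quad c=e=0.\tag{C1}$$

To see this, use $x=y-y_0$ as a coordinate near a point where $y=y_0$ and $y'\ne0$. Choose bases of $\mathcal E$ and $\mathcal F$ of the form $x^j(1+O(x))$, with distinct orders $j$ within each basis. Put $u=\rho x$. After multiplication by $\rho^j$, the basis functions tend to $u^j$ on $|u|\le1$ as $\rho\to\infty$. By (21) the functions $\sigma(u)$, $u^j\sigma'(u)$ and $u^{j'}$ are independent, so (C1) holds for large $\rho$.

Now use induction on the number of hidden layers. With no hidden layer the claim is clear. Otherwise write the output as $a_0+\sum_ja_j\sigma(u_j)$. The $u_j$ are outputs of networks with one layer less, which share their hidden units. Fix the shared weights so that the claim holds for such a network with almost all output weights. Let $\mathcal E$ be spanned by $1$, the activities in its last layer, and their derivatives with respect to the shared weights. Every variation $\delta u_j$ lies in $\mathcal E$.

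Using (C1) repeatedly, choose $u_1,u_2,\dots$ so that $1$, the functions $\sigma(u_j)$ and the spaces $\sigma'(u_j)\mathcal E$ are independent. This is an open condition, so $u_1$ can also be taken to satisfy the induction hypothesis. Put $a_j=1$.

If a variation of the weights leaves the output unchanged to first order, then all $\delta a_j$ and all $\delta u_j$ vanish. From $\delta u_1=0$, the variations of the shared weights and of the weights of $u_1$ vanish. The remaining variations vanish because $1$ and the activities, being derivatives of $u_1$, are independent. This completes the induction.
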